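# Sharp bounds for the iterative approximation of a split generalized equilibrium problem by separate resolvents under a modulus of continuity

Claude

*Autonomous unpublished manuscript*

## Abstract

**Purpose:** Each step of the Kazmi–Rizvi method evaluates resolvents of sums $F+h$ of monotone bifunctions. We determine what can be achieved in Hilbert spaces when the summands are accessible only separately and $h$ has a concave modulus of continuity $\omega$ in its second variable.

**Methods:** The upper bounds use reflected resolvents and need no constraint qualification. The lower bounds cover all randomized methods making $N$ queries. They use a polytope of flows in a tree, whose dimension grows with $N$.

**Results:** Put $E_N^2=\max_{t\ge0}\{r\omega(t)-N^2t^2/4\}$. For even $N$, the minimax error for the resolvent of $F+h$ with parameter $r$ lies between $E_{2N}$ and $E_N$. It equals $E_N$ when $\omega(t)=Mt^\tau$ and $2/3\le\tau\le1$. For the split problem with a nonexpansive semigroup, a linear operator of norm at most one and a solution within distance $R$, the minimax residual has order $\sqrt{\omega(R/N)}$ as $N\to\infty$.

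**Conclusions:** For $\tau$-Hölder bifunctions with $0<\tau<1$, the optimal residual has order $N^{-\tau/(2-\tau)}$ for one generalized equilibrium problem and $N^{-\tau/2}$ for the split problem. One known scalar equation is enough to cause this loss.

**Keywords:** Split generalized equilibrium problem, Resolvent, Nonexpansive semigroup, Lower bound

**MSC:** 65K15, 47J25, 90C33, 90C60

## Introduction

In what follows, $H_1,H_2$ are real Hilbert spaces, $C\subseteq H_1$ and $Q\subseteq H_2$ are nonempty closed convex sets, and $A:H_1\to H_2$ is bounded and linear. A *nonexpansive semigroup* $S=\{T(s):s\ge0\}$ on $C$ consists of nonexpansive self-maps with continuous orbits, $T(0)=I$ and $T(s+s')=T(s)T(s')$. Its common fixed point set is $\mathrm{Fix}(S)$.

For $G:C\times C\to\mathbb R$, let $\mathrm{EP}(G)=\{x\in C:G(x,y)\ge0\ \forall y\in C\}$. The *resolvent* $T_r^Gx$ is the point $p\in C$ with

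$$rG(p,y)+\langle y-p,p-x\rangle\ge0,\quad\forall y\in C.\tag{1}$$

Given bifunctions $F_1,h_1$ on $C$ and $F_2,h_2$ on $Q$, the *split generalized equilibrium problem* asks for a point of

$$\Gamma=\{p\in\mathrm{EP}(F_1+h_1):Ap\in\mathrm{EP}(F_2+h_2)\}.$$

In 2013, Kazmi and Rizvi [1] studied the iteration

$$\begin{aligned}u_n&=T_{r_n}^{F_1+h_1}\big(x_n+\delta A^*(T_{r_n}^{F_2+h_2}-I)Ax_n\big),\\ x_{n+1}&=\alpha_n\gamma f(x_n)+\beta_nx_n+((1-\beta_n)I-\alpha_nB)\frac1{s_n}\int_0^{s_n}T(s)u_n\,ds,\end{aligned}\tag{2}$$

with $f$ a contraction and $B$ strongly positive. Under suitable control conditions, they obtained strong convergence to a point of $\mathrm{Fix}(S)\cap\Gamma$. Iteration (2) treats each sum $F_i+h_i$ as a single bifunction with an available resolvent. In general there is no closed formula for this resolvent in terms of those of the summands [2].

Moudafi [3] proved ergodic convergence of methods that use the summands separately. Briceño-Arias [4] proved weak convergence of a Douglas–Rachford method when $\operatorname{span}(C-C)$ is closed. Later, Anh and Hai [5] and Hai and Vinh [6] gave splitting methods under Hölder-type conditions, and Dao and Phan [7] studied iterations for the resolvent of a sum of operators.

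When a dual solution exists, steps of order $1/k$ give an error $O(1/N)$ for strongly monotone sums, by Chambolle and Pock [8] and Davis and Yin [9]. The preprint [10], cited here from memory, obtains the optimal leading constant in that setting. For sums of Lipschitz convex functions, Arjevani and Shamir [11] and Woodworth and Srebro [12] proved lower bounds by dividing a chain between the summands.

Motivated by these works, we find the cost of one resolvent in (2), and of the whole split problem, for an arbitrary concave modulus. We claim little novelty for Theorem 1 in the Lipschitz case. Beyond that case, dual solutions need not exist, and the usual chain on a ball oscillates too much to give sharp bounds.

All bifunctions below satisfy the following standard conditions, which are preserved by addition.

**Assumption 1.** For all $x,y,z$ in the domain:

(i) $G(x,x)=0$.

(ii) $G(x,y)+G(y,x)\le0$.

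(iii) $\limsup_{t\downarrow0}G(x+t(z-x),y)\le G(x,y)$.

(iv) $G(x,\cdot)$ is convex and lower semicontinuous.

A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. We say that $G$ *has modulus* $\omega$ if

$$|G(x,y)-G(x,z)|\le\omega(\|y-z\|)\quad\text{for all }x,y,z.$$

Concavity gives

$$\min\{1,u\}\,\omega(t)\le\omega(ut)\le\max\{1,u\}\,\omega(t).\tag{3}$$

In particular, a function with oscillation at most $\omega(t)$ and Lipschitz constant at most $\omega(t)/t$ has modulus $\omega$.

A *method* knows all data except the bifunctions. One *query* selects a single summand $G$ and obtains one of the following, at arguments of the method's choice:

- the resolvent $T_\lambda^Gw$, with any $\lambda>0$;
- the minimizer of $\lambda G(x,\cdot)+\frac12\|\cdot-w\|^2$ over the domain;
- the value $G(x,y)$ together with the subdifferential of $G(x,\cdot)$ at $y$.

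Queries and the output $\hat x$ may depend arbitrarily on earlier answers, and measurably on a random seed. The *minimax value* of an error is the infimum, over methods with $N$ queries, of its worst-case expectation. The worst case includes the choice of spaces and sets.

**Lemma 1** [13,14]. *Under Assumption 1, $T_\lambda^G$ is everywhere defined, single-valued and firmly nonexpansive, and its fixed point set is $\mathrm{EP}(G)$.*

Thus $I-T_\lambda^G$ is nonexpansive. For $y=T_\lambda^Gw$, (1) and monotonicity give

$$\lambda G(q,y)\le\langle w-y,y-q\rangle\quad(q\in C),\tag{4}$$

$$\|w-y\|^2\le\lambda G(y,w)\quad(\text{if }w\in C).\tag{5}$$

The next lemma supplies a substitute for a dual solution. Trading Hölder continuity for an additive error is familiar from universal gradient methods [15].

**Lemma 2.** *Let $\varphi,\psi:C\to\mathbb R$ be convex, with $\varphi+\psi\ge0$ and $\varphi(p)=\psi(p)=0$. Suppose that $|\psi(y)-\psi(z)|\le\eta+\Lambda\|y-z\|$, where $\eta,\Lambda\ge0$. Then there are $b\in H_1$ and $\eta_1,\eta_2\ge0$ with $\|b\|\le\Lambda$, $\eta_1+\eta_2\le\eta$ and*

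$$\varphi(y)\ge-\langle b,y-p\rangle-\eta_1,\qquad\psi(y)\ge\langle b,y-p\rangle-\eta_2,\qquad\forall y\in C.$$

*Proof.* The function $v(u)=\inf_{y,z\in C}\{\varphi(y)+\psi(z)+\Lambda\|y-z+u\|\}$ satisfies $v(0)\ge-\eta$. It is therefore finite, convex and $\Lambda$-Lipschitz. For $b\in\partial v(0)$,

$$\varphi(y)+\psi(z)\ge v(z-y)\ge-\eta+\langle b,z-y\rangle.$$

Take $\eta_1=-\inf_y\{\varphi(y)+\langle b,y-p\rangle\}$ and $\eta_2=-\inf_z\{\psi(z)-\langle b,z-p\rangle\}$. □

We now describe the examples. Fix integers $n,K\ge1$, lengths $\ell_1,\dots,\ell_n>0$ and $\rho\in(0,1)$. Index Euclidean coordinates by the words $\nu$ of length $1\le|\nu|\le n$ over $\{1,\dots,K\}$, and put

$$X=\Big\{(\ell_{|\nu|}u_\nu)_\nu:\ u_\nu\ge0,\ \ \sum_{j=1}^Ku_{\nu j}\le u_\nu\text{ for }0\le|\nu|<n\Big\},\qquad u_\emptyset=1.$$

For a word $\sigma$ of length $n$, let $\xi_k$ be the function $u_{\sigma_1\dots\sigma_k}$ on $X$. Then $1=\xi_0\ge\xi_1\ge\dots\ge\xi_n\ge0$. Let $v_\sigma$ be the point with $\xi_n=1$, and set

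$$\chi_k=(\xi_k-\xi_{k+1}-\rho)^+,\qquad0\le k<n.$$

The purpose of the tree is that $\sum_{k<n}\chi_k\le1$ on all of $X$, although $X$ does not depend on $\sigma$. If $c_k\ge0$ and $k<n$ runs over indices of one parity, no coordinate occurs twice in $\sum c_k\chi_k$. Hence, with $\ell_0^{-1}=0$,

$$0\le\sum c_k\chi_k\le\max c_k,\qquad\operatorname{Lip}\Big(\sum c_k\chi_k\Big)^2\le\sum c_k^2(\ell_k^{-2}+\ell_{k+1}^{-2}).\tag{6}$$

Let $C$ be $X$, or its product with a compact interval. Given weights $W_k\ge0$, define

$$\varphi=\chi+\sum_{k\le n,\ k\text{ even}}W_k\chi_k,\qquad\psi=\sum_{k\le n,\ k\text{ odd}}W_k\chi_k,$$

$$F(x,y)=\varphi(y)-\varphi(x),\qquad h(x,y)=\psi(y)-\psi(x).\tag{7}$$

Here $\chi$ is affine and independent of $\sigma$, while $\chi_n\ge0$ is continuous, convex and zero wherever $\xi_n<\rho$. Unless specified otherwise, $C=X$ and $\chi=\chi_n=0$. The alternation of terms and the threshold $\rho$ follow [11,12].

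**Lemma 3.** *For every method with $N<n$ queries there is a word $\sigma$ such that, on (7),*

$$\xi_{N+1}(P_C\hat x)<\rho\tag{8}$$

*with probability at least $1-(2N+1)/(K\rho)$. Here $P_C$ is the metric projection.*

*Proof.* Fix the seed and choose $\sigma$ uniformly. Consider an auxiliary run in which query $i$ is answered after deleting all terms $\chi_k$ with $k\ge i$. Call the returned point *relevant* for a query of the first two types, and call the two arguments relevant for the third type.

By induction, answer $i$ depends only on $\sigma_1,\dots,\sigma_i$. Let $j\in\{i,i+1\}$ have the parity of the terms in the function selected by query $i$. The query and $j$ are determined by $\sigma_1,\dots,\sigma_{i-1}$. The retained terms have $k\le j-2$, so each relevant point $y$ is determined by $\sigma_1,\dots,\sigma_{j-1}$. The conditional expectation of $\xi_j(y)$ is thus at most $1/K$, and $\xi_j(y)\ge\rho$ has probability at most $1/(K\rho)$. The same bound applies to $\xi_{N+1}(P_C\hat x)\ge\rho$.

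Suppose that none of these at most $2N+1$ events occurs. Then the deleted terms vanish near every relevant point, so restoring them changes neither values nor subdifferentials there. They are nonnegative, so restoring them does not change a returned minimizer either. For (7), resolvents are such minimizers. Hence the true run equals the auxiliary run. Averaging over the seed and selecting $\sigma$ finishes the proof. □

No other estimate will depend on $K$, so we can make the probability of (8) arbitrarily close to one.

By the *uniform tree of radius $d$* we mean the choice $n=2N$, $\ell_k=d/\sqrt n$, $\rho=1/(4n)$. Then $X$ lies in the ball of radius $d$ about $0$, and

$$\sum_{k<n}\chi_k\ge\tfrac34-\xi_n.\tag{9}$$

On the event (8), the last $N$ coordinates along $\sigma$ give

$$\|\hat x-q\|\ge\|P_C\hat x-q\|\ge\frac38\cdot\frac d{\sqrt2}>\frac d4\quad\text{whenever }q\in C,\ \xi_n(q)\ge\tfrac12.\tag{10}$$

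## Methods

We first treat one resolvent in (2), and then the full problem. Fix $r>0$ and a modulus $\omega$, and put

$$E_N=\Big(\max_{t\ge0}\{r\omega(t)-N^2t^2/4\}\Big)^{1/2}.$$

Replacing $t$ by $t/4$ and using (3) shows that $E_{2N}\ge E_N/2$. In the proofs we take $r=1$, which amounts to multiplying the bifunctions and $\omega$ by $r$.

**Theorem 1.** *Let $N\ge2$ be even. Let $\mathcal E_N$ be the minimax value of $\|\hat x-T_r^{F+h}x\|$, where $x$ is given, $F$ and $h$ satisfy Assumption 1, and $h$ has modulus $\omega$.*

*(i) Put $G_k=F$ for odd $k$ and $G_k=h$ for even $k$. The iteration*

$$w_1=x,\qquad y_k=T_{r/k}^{G_k}w_k,\qquad w_{k+1}=\frac1{k+1}x+\frac k{k+1}(2y_k-w_k)\tag{11}$$

*satisfies $\|y_N-T_r^{F+h}x\|\le E_N$.*

*(ii) We have $E_{2N}\le\mathcal E_N\le E_N$.*

*(iii) If $\omega(t)=Mt^\tau$ with $2/3\le\tau\le1$, then*

$$\mathcal E_N=E_N=\left[\Big(1-\frac\tau2\Big)rM\Big(\frac{2\tau rM}{N^2}\Big)^{\tau/(2-\tau)}\right]^{1/2}.$$

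*Proof.* Let $t>0$ attain the maximum defining $E_N$. Put $\Lambda=N^2t/2$ and $\eta=\omega(t)-\Lambda t$. Then $\Lambda$ is a supergradient of $\omega$ at $t$, so

$$\omega(u)\le\eta+\Lambda u\ \ (u\ge0),\qquad\eta\ge0,\qquad E_N^2=\eta+\Lambda^2/N^2.\tag{12}$$

(i) Let $p=T_1^{F+h}x$. Apply Lemma 2 to $F(p,\cdot)-\langle x-p,\cdot-p\rangle$ and $h(p,\cdot)$. Put $(b_k,\eta_k)=(x-p-b,\eta_1)$ for odd $k$ and $(b_k,\eta_k)=(b,\eta_2)$ for even $k$. Then

$$G_k(p,y)\ge\langle b_k,y-p\rangle-\eta_k,\qquad b_k+b_{k+1}=x-p.$$

With $a_k=k(w_k-y_k)$, inequality (4) gives $\langle a_k-b_k,y_k-p\rangle\ge-\eta_k$.

Set $V_k=k(w_k-p)-b_k$. By (11),

$$V_1=b,\qquad V_k=k(y_k-p)+(a_k-b_k),\qquad V_{k+1}=k(y_k-p)-(a_k-b_k).$$

Therefore $\|V_{k+1}\|^2\le\|V_k\|^2+4k\eta_k$. Since $N$ is even,

$$\begin{aligned}N^2\|y_N-p\|^2&\le\tfrac12\big(\|V_N\|^2+\|V_{N+1}\|^2\big)\\&\le\Lambda^2+4\sum_{k<N}k\eta_k+2N\eta_N\\&=\Lambda^2+N^2(\eta_1+\eta_2)\le N^2E_N^2.\end{aligned}$$

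(ii) Consider (7) with $x=0$, $n=N+1$ and any weights satisfying

$$W_k\ge\sum_{j>k}\ell_j^2,\qquad0\le k\le N.\tag{13}$$

Write $v=v_\sigma$. For $y\in X$,

$$\langle v,v-y\rangle=\sum_j\ell_j^2(1-\xi_j(y))\le\sum_{k\le N}W_k(\xi_k-\xi_{k+1})(y)\le(\varphi+\psi)(y)+\rho\sum_{k\le N}W_k.$$

For $p=T_1^{F+h}0$, (1) and $(\varphi+\psi)(v)=0$ give $(\varphi+\psi)(p)\le\langle p,v-p\rangle$. Hence $\|v-p\|^2\le\rho\sum W_k$. On the event (8), we also have $\|\hat x-v\|\ge(1-\rho)\ell_{N+1}$. Letting $K\to\infty$ and then $\rho\to0$, we conclude that

$$\text{every method has worst-case expected error at least }\ell_{N+1}\text{ on these examples.}\tag{14}$$

Now let $t'$ maximize $\omega(u)-N^2u^2$. Choose $\ell_k^2=Nt'^2$ for $k\le N$, $\ell_{N+1}=E_{2N}$, and $W_k=\omega(t')=\sum_j\ell_j^2$. By (6), $\psi$ has oscillation at most $\omega(t')$ and Lipschitz constant at most $\omega(t')/t'$. So $h$ has modulus $\omega$, and (14) gives $\mathcal E_N\ge E_{2N}$. The upper bound is (i).

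(iii) Fix $\zeta>0$, put $\kappa=\Lambda^2/N$, and choose

$$\ell_1^2=\frac\kappa{2\zeta},\qquad\ell_k^2=\frac\kappa{k(k-1)}\ \ (2\le k\le N),\qquad\ell_{N+1}^2=\eta+\frac\kappa N=E_N^2.$$

Take equality in (13). For odd $k<N$ we then have

$$W_k=\eta+\kappa/k,\qquad\ell_k^{-2}+\ell_{k+1}^{-2}\le2(1+\zeta)k^2/\kappa.$$

We claim that $\psi$ has modulus $(1+\zeta)\omega$. Let $y,z\in X$ with $\|y-z\|=ut$, $u>0$. Since $\Lambda t=\tau\omega(t)$ and $\tau\ge2/3$,

$$\beta:=\frac{\eta N^2}{\Lambda^2}=\frac{2(1-\tau)}\tau\in[0,1].$$

Put $c=\beta(1-u^\tau)$, and split

$$\psi=\sum_{k\text{ odd}}\min\{W_k,\eta u^\tau\}\chi_k+\sum_{k\text{ odd}}(W_k-\eta u^\tau)^+\chi_k,$$

where $k<N$. By (6), the first sum has oscillation at most $\eta u^\tau$. The Lipschitz constant $L$ of the second satisfies

$$\frac{L^2}{(1+\zeta)\Lambda^2}\le\frac2N\sum_{k<N,\ k\text{ odd}}\big((1+ck/N)^+\big)^2\le\int_0^1\big((1+cs)^+\big)^2ds=:J(c).$$

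The last inequality holds because the midpoint rule underestimates the integral of a convex function.

Next, we show that $J(c)\le u^{2\tau-2}$. For $\tau=1$ both sides equal one. Otherwise $u^{2\tau-2}=(1-c/\beta)^{-\beta}$, and there are two cases. If $c\ge-1$, then

$$J(c)=1+c+\frac{c^2}3\le1+c+\frac{c^2}2+\frac{c^3}6\le e^c\le(1-c/\beta)^{-\beta}.$$

If $c<-1$, then Bernoulli's inequality and $\beta\le1$ give

$$J(c)=\frac1{3|c|}\le\frac1{1+|c|}\le(1+|c|/\beta)^{-\beta}.$$

Consequently,

$$|\psi(y)-\psi(z)|\le\eta u^\tau+Lut\le(1+\zeta)(\eta+\Lambda t)u^\tau=(1+\zeta)\omega(ut),$$

as claimed. Carry out this construction with $M/(1+\zeta)$ in place of $M$, apply (14), and let $\zeta\to0$. This gives $\mathcal E_N\ge E_N$. The formula for $E_N$ follows from $t^{2-\tau}=2\tau M/N^2$, and is valid for all $0<\tau\le1$. □

We turn to the split problem, assuming $\mathrm{Fix}(S)\cap\Gamma\ne\emptyset$. Fix any $s>0$, put $Ux=\frac1s\int_0^sT(u)P_Cx\,du$, and define the residual

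$$\mathcal R(x)=\max\big\{\|x-T_r^{F_1+h_1}x\|,\ \|Ax-T_r^{F_2+h_2}Ax\|,\ \|x-Ux\|\big\}.$$

It vanishes exactly on $\mathrm{Fix}(S)\cap\Gamma$. Indeed, if $x=Ux$ and $p\in\mathrm{Fix}(S)$, then $x\in C$ and

$$\int_0^s\|T(u)x-x\|^2du=\int_0^s\big(\|T(u)x-p\|^2-\|x-p\|^2\big)du\le0.$$

**Theorem 2.** *Let $\mathcal S_N$ be the minimax value of $\mathcal R(\hat x)$ over the problems in which Assumption 1 holds, $\|A\|\le1$, $h_1$ and $h_2$ have modulus $\omega$, and some $p\in\mathrm{Fix}(S)\cap\Gamma$ lies within distance $R>0$ of a given point $x_0$.*

*(i) For every $N\ge1$, we have $\mathcal S_{4N}\le122\sqrt{r\omega(R/N)+R^2/N}$.*

*(ii) If $R^2/N^2\le r\omega(R/N)\le R^2$, then $\mathcal S_N\ge\frac1{12}\sqrt{r\omega(R/N)}$. This holds even if $F_1$ also has modulus $\omega$, $C$ is a polytope, $H_2=\mathbb R$, $Q=\{0\}$, $F_2=h_2=0$ and $T(\cdot)=I$.*

*In particular, for fixed $\omega,r,R$, the order of $\mathcal S_N$ as $N\to\infty$ is $\sqrt{\omega(R/N)}$.*

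*Proof.* (i) On $C\times Q$, let $\mathbf F=F_1\oplus F_2$ and $\mathbf h=h_1\oplus h_2$ be the coordinatewise sums, and put $\Phi=\mathbf F+\mathbf h$. Their resolvents act coordinatewise. Define

$$D(x,y)=\big(A^*(Ax-y)+x-Ux,\ y-Ax\big).$$

This is the sum of the gradient of $\frac12\|Ax-y\|^2$ and of $(I-U,0)$. Both are $\frac12$-inverse strongly monotone, so $D$ is $\frac14$-inverse strongly monotone. Moreover, $D$ vanishes at $w^*=(p,Ap)$.

Put $\varepsilon^2=\omega(R/N)+R^2/N$ and $\theta=R^2/(8N\varepsilon^2)\le1/8$. Starting from $w_1=(x_0,Ax_0)$, perform $N$ steps of the Davis–Yin iteration [9]:

$$y_k=T_\theta^{\mathbf h}w_k,\qquad z_k=T_\theta^{\mathbf F}(2y_k-w_k-\theta Dy_k),\qquad w_{k+1}=w_k+z_k-y_k.\tag{15}$$

This takes $4N$ queries. Write $d_k=z_k-y_k$, and let $\bar y_m,\bar z_m$ denote the averages of the first $m$ terms. The output $\hat x$ is the first component of $\bar z=\bar z_N=(\hat x,\hat y)$.

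By (3), for $1\le m\le N$ and $u\ge0$,

$$2m\theta\,\omega(u/m)\le2N\theta\,\omega(u/N)\le\tfrac R4\max\{R,u\}.\tag{16}$$

For $q\in C\times Q$, adding the two instances of (4) gives

$$\begin{aligned}\theta\big[\mathbf h(q,y_k)+\mathbf F(q,z_k)+\langle Dy_k,z_k-q\rangle\big]&\le-\langle d_k,w_{k+1}-q\rangle\\&=\tfrac12\big(\|w_k-q\|^2-\|w_{k+1}-q\|^2-\|d_k\|^2\big).\end{aligned}$$

Sum over $k\le m$ and use convexity. Since $\mathbf h$ has modulus $2\omega$ and $m(\bar z_m-\bar y_m)=w_{m+1}-w_1$, (16) yields

$$\begin{aligned}m\theta\,\Phi(q,\bar z_m)&+\sum_{k\le m}\big[\theta\langle Dy_k,z_k-q\rangle+\tfrac12\|d_k\|^2\big]+\tfrac12\|w_{m+1}-q\|^2\\&\le\tfrac12\|w_1-q\|^2+\tfrac R4\max\{R,\|w_{m+1}-w_1\|\}.\end{aligned}\tag{17}$$

For every $q'$, inverse strong monotonicity and Young's inequality give

$$\theta\langle Dy_k-Dq',z_k-q'\rangle+\tfrac12\|d_k\|^2\ge\Big(\frac\theta4-\frac{\theta^2}2\Big)\|Dy_k-Dq'\|^2\ge\frac\theta8\|Dy_k-Dq'\|^2.\tag{18}$$

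First take $q=q'=w^*$. We have $\Phi(w^*,\cdot)\ge0$ and $\|w_1-w^*\|\le\sqrt2R$. Thus $u=\|w_{m+1}-w^*\|$ satisfies $u^2/2\le R^2+\frac R4(u+\sqrt2R)$, whence $u\le2R$. It follows that $\|w_{m+1}-w_1\|\le4R$ and $\frac\theta8\sum_{k\le N}\|Dy_k\|^2\le2R^2$. Hence $\bar D=\frac1N\sum_{k\le N}Dy_k$ satisfies

$$\|\bar D\|\le12\varepsilon.$$

By (5) and (16) with $m=1$, we have $\|T_\theta^{\mathbf h}w^*-w^*\|\le R/2$. Therefore $\|y_k-w^*\|\le5R/2$ and $\|\bar z-w^*\|\le13R/2$.

Next take $m=N$, $q=T_1^\Phi\bar z$ and $q'=\bar z$, and put $e=\|\bar z-q\|$. Nonexpansiveness gives $\|q-w_1\|\le8R$, so the right side of (17) is at most $33R^2=264N\theta\varepsilon^2$. Also $\Phi(q,\bar z)\ge e^2$ by (5), and

$$\sum_k\langle Dy_k,z_k-q\rangle=\sum_k\langle Dy_k-D\bar z,z_k-\bar z\rangle+N\langle\bar D,\bar z-q\rangle.$$

Combining (17) and (18), we obtain

$$e^2-12\varepsilon e+\tfrac18\|\bar D-D\bar z\|^2\le264\varepsilon^2.$$

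Thus $e\le24\varepsilon$ and $\|D\bar z\|\le61\varepsilon$. The definition of $D$ gives $\|A\hat x-\hat y\|\le61\varepsilon$ and $\|\hat x-U\hat x\|\le122\varepsilon$. The two resolvent residuals of $\hat x$ are at most $e$ and $e+61\varepsilon$. This proves (i).

(ii) Now put $\varepsilon=\sqrt{\omega(R/N)}$, so that $R/N\le\varepsilon\le R$. Take the uniform tree of radius $R$, and let

$$C=X\times[0,\varepsilon],\qquad A(x,a)=a,\qquad x_0=0.$$

Define $F_1,h_1$ by (7), with all weights equal to $W=\varepsilon^2/3$ and

$$\chi=-\frac{Wa}{4\varepsilon},\qquad\chi_n=\Big(\xi_n+\frac a{4\varepsilon}-\frac34\Big)^+.$$

Then

$$\varphi+\psi=W\Big[\sum_{k<n}\chi_k+\max\Big\{-\frac a{4\varepsilon},\ \xi_n-\frac34\Big\}\Big].\tag{19}$$

Each of $\varphi,\psi$ has oscillation at most $3W/2$ and involves each $\xi_k$ at most once. Its Lipschitz constant is therefore at most $Wn/R+W/(4\varepsilon)\le3WN/R$. Since $3W=\omega(R/N)$, both bifunctions have modulus $\omega$.

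By (9), the function (19) is nonnegative. It vanishes at the point with $a=0$, $\xi_k=1-k\rho$ and all other coordinates zero. This point belongs to $\Gamma$ and has norm at most $R$.

Suppose that the output $(\hat x,\hat a)$ satisfies (8), and let $(q,a')=T_1^{F_1+h_1}(\hat x,\hat a)$. If $\xi_n(q)\ge1/2$, the first residual exceeds $R/4\ge\varepsilon/4$ by (10). Otherwise the maximum in (19) equals $-a/(4\varepsilon)$ on all of $\{q\}\times[0,\varepsilon]$, and so

$$a'=P_{[0,\varepsilon]}(\hat a+\varepsilon/12).$$

Then either the second residual $|\hat a|$ exceeds $\varepsilon/12$, or $a'-\hat a=\varepsilon/12$. In every case $\mathcal R\ge\varepsilon/12$. Letting $K\to\infty$ proves (ii).

The last assertion follows from (3), which gives $\omega(R/N)\ge\omega(R)/N$. □

The two theorems separate the split problem from a single generalized equilibrium problem.

**Corollary 1.** *Let all bifunctions satisfy Assumption 1 and have modulus $Mt^\tau$, where $0<\tau<1$. For fixed $M,r,R$, the minimax value of $\|\hat x-T_r^{F+h}\hat x\|$ has order $N^{-\tau/(2-\tau)}$. The minimax residual for the split problems of Theorem 2 has order $N^{-\tau/2}$.*

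*Proof.* Only the first assertion remains to be proved. Write $T_\lambda=T_\lambda^{F+h}$.

For the lower bound, take the uniform tree whose radius $d$ solves $M(d/(2N))^\tau=2d^2$, with all weights $2d^2$. By (6), both bifunctions have the required modulus. Suppose that (8) holds and that $q=T_1\hat x$ satisfies $\|\hat x-q\|\le d/4$. By (9) and (1),

$$2d^2\big(\tfrac34-\xi_n(q)\big)\le(\varphi+\psi)(q)\le\|\hat x-q\|\,\|q-v_\sigma\|\le d^2/2.$$

So $\xi_n(q)\ge1/2$, contrary to (10). The residual therefore exceeds $d/4$, which has the stated order.

For the upper bound we use a geometric schedule, in the spirit of recursive regularization [16]. The function $g_\lambda(x)=\|x-T_\lambda x\|/\lambda$ is $1/\lambda$-Lipschitz. Adding (1) for $T_\mu x$ and for $T_\lambda T_\mu x$, each tested at the other point, gives $g_\lambda(T_\mu x)\le g_\mu(x)$.

Put $m=\lfloor\sqrt N/2\rfloor$ and $N_j=2\lfloor N/(4j^2)\rfloor$ for $1\le j\le m$. Then $\sum N_j\le N$ and $N_j\ge N/(4j^2)$. Start from any $x_m\in C$. For $j=m,\dots,1$, let $x_{j-1}$ be the approximation of $T_{2^j}x_j$ given by $N_j$ steps of (11). With $\alpha=(1-\tau)/(2-\tau)>0$, Theorem 1(i) gives

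$$g_{2^{j-1}}(x_{j-1})\le g_{2^j}(x_j)+8j^22^{-\alpha j}E_N.$$

By (5), $g_{2^m}(x_m)\le(2M)^{1/(2-\tau)}2^{-\alpha m}=O(E_N)$. Summing, we get $g_1(x_0)=O(E_N)=O(N^{-\tau/(2-\tau)})$. □

## Results and discussion

Iteration (11) combines Peaceman–Rachford reflections [17], Halpern's anchor [18] and the decreasing steps of [8,9]. It does not use $\omega$ or $N$. Yet for every modulus and every even $N$, its guarantee after $2N$ queries is at least as good as that of any method with $N$ queries. For Hölder exponents in $[2/3,1]$ and even $N$, it is exactly optimal. We have not determined the exact constant for $\tau<2/3$.

The lower bounds apply to every implementation of (2) by the queries described above. They use only continuous convex functions on polytopes, so neither compactness nor the qualification condition of [4] removes them. The polytopes depend on $N$, and we make no claim about a fixed finite dimension.

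Iteration (15) needs $R$, $N$ and $\omega(R/N)$ in advance. It controls the residual, and we do not claim that it selects the limit of (2). No uniform rate is possible for the distance to the solution set. In the example of Theorem 2(ii), every solution has $\xi_n\ge3/4$, so by (10) that distance exceeds $R/4$ with probability arbitrarily close to one.

## Conclusions

For $\tau$-Hölder summands that are accessed separately, with $0<\tau<1$ and no bound on the dimension, one resolvent of the Kazmi–Rizvi method costs on the order of $\varepsilon^{-(2-\tau)/\tau}$ queries at accuracy $\varepsilon$ in the worst case. Reaching residual $\varepsilon$ in one generalized equilibrium problem has the same order of cost. For the solvable split problems of Theorem 2, the order rises to $\varepsilon^{-2/\tau}$. A single scalar equation forces this increase, and a second generalized equilibrium problem together with a nonexpansive semigroup does not raise the order further.
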